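# The Price in Margin of Simulating a Label Tree by Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Sabato and Shalev-Shwartz proved that multiclass linear predictors can simulate every label tree of halfspaces, and concluded that Multiclass SVM dominates tree-based classification. Their simulation turns a margin $\gamma$ at the nodes of a tree of depth $h$ into a margin of about $\gamma^h$. We determine how much of this loss can be avoided. For every tree of depth $h\le 1/\gamma$, the norm needed with the *best possible kernel* is $\binom{h+\lceil\gamma^{-1/2}\rceil}{h}^{\Theta(1)}$. For fixed $h$ it is $\Theta(\gamma^{-h}/\ln^{2h-2}(1/\gamma))$, so kernels gain exactly a polylogarithmic factor. The loss also has a statistical cost. There are distributions that a tree of binary SVMs learns from polynomially many examples, while linear Multiclass SVM needs $(\Theta(1)/\gamma)^{2h}$ examples however its regularization parameter is chosen.

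## 1 Introduction

We study two ways of building a $k$-class predictor from linear functions. A tree-based classifier (TC) routes an instance through a binary tree, with a halfspace at each internal node and a different label at each leaf. Multiclass SVM (MSVM) gives each label a linear score and predicts the label of highest score (Crammer and Singer, 2001).

Daniely, Sabato and Shalev-Shwartz (2012) compared the corresponding hypothesis classes over $\mathbb R^d$. Both have sample complexity $\tilde\Theta(dk)$. Yet on every distribution, the approximation error of MSVM is at most that of any tree (their Theorem 3.5). The All-Pairs (AP) class in turn contains the MSVM class. They concluded that, given $\tilde\Omega(dk)$ examples, MSVM is a better choice than TC.

SVMs are often used with far fewer examples than dimensions, and then it is the margin that controls learning. We therefore ask whether the containment of TC in MSVM survives when margins are taken into account. The original simulation scales successive levels of the tree by a factor of order $1/\gamma$. For a tree of depth $h$, it needs weights of norm about $\gamma^{-h}$ to reach unit margin.

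There is good reason to hope for better. Any two labels are separated with margin $\gamma$ by the halfspace at their lowest common ancestor, so no pair of labels calls for large weights. One could also give MSVM a kernel.

We show that the exponential loss is real, and we find its size.

- **Linear MSVM can need exponentially more examples than both TC and AP,** although its hypothesis class lies between theirs. It needs $(\Theta(1)/\gamma)^{2h}$ examples. For a balanced tree this is $k^{2\log_2(1/\gamma)\pm O(1)}$.
- **For shallow trees, no kernel helps much.** If $h\le\gamma^{-o(1)}$, the best norm over all kernels is $\gamma^{-(1-o(1))h}$. For all $h\le\gamma^{-1/2}$ we determine it up to a constant factor per level. With three labels it is $\Theta(\gamma^{-2}/\ln^2(1/\gamma))$.
- **The behavior changes at depth $\gamma^{-1/2}$.** For $\gamma^{-1/2}\le h\le1/\gamma$, the best norm is $(eh\sqrt\gamma)^{\Theta(1/\sqrt\gamma)}$. A single standard kernel attains the bounds in both regimes.

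| | TC | AP | Linear MSVM |
|---|---|---|---|
| Norm of a weight vector, for unit margin | $\le1/\gamma$ | $\le1/\gamma$ | $(\Theta(1)/\gamma)^h$ |
| Examples for expected error $10^{-5}/h$ | $O(kh/\gamma^2)$ | $O(k^2h/\gamma^2)$ | $(\Theta(1)/\gamma)^{2h}$ |

*Table 1: Worst-case costs in high dimension, on data separated with a small margin $\gamma$ by a given tree of depth $h$.*

### 1.1 Related work

The closest work is Daniely et al. (2012), whose construction gives the upper bound $(O(1)/\gamma)^h$. Their lower bound on embeddings (Theorem 3.6) concerns the opposite simulation, and it measures dimension rather than norm. We know of no earlier lower bound showing that the simulation of trees must lose more than a constant factor in the exponent of $\gamma$.

Klivans and Servedio (2008) used Chebyshev polynomials to represent intersections of halfspaces with a margin. Beygelzimer et al. (2019) built on this to turn MSVM margins into one-vs-all margins by means of a kernel. Our upper bounds combine that idea, the kernel of Shalev-Shwartz, Shamir and Sridharan (2011), and the geometric weights of Daniely et al. (2012). What we add on this side is the choice of degrees and weights that meets the lower bound.

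Daniely, Linial and Shalev-Shwartz (2014) proved lower bounds for agnostic learning with arbitrary kernels, by averaging over rotations and passing to polynomials of low degree. Bun and Juvekar (2026) used related averaging to show that intersections of two halfspaces have exponential sign-rank. Lemma A.5 is a multivariate form of this device. Those papers concern binary labels, whereas in our problem every restriction to two labels is easy.

Beigel (1994) showed that low-degree threshold representations of a Boolean decision list need large weights, by an argument that grows the weights block by block. Buhrman, Vereshchagin and de Wolf (2007) proved a counterpart in communication complexity. Our induction has the same outline, but those bounds rely on many leaves sharing a label. If the leaves have distinct labels, the scores $x_i-\sum_{l<i}x_l$ locate the first nonzero bit using weights in $\{0,\pm1\}$. A different source of growth is needed here.

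Finally, our sample complexity bound uses the tendency of minimum-norm predictors to memorize rare examples through noise coordinates, as in Sagawa et al. (2020).

## 2 Definitions and Preliminaries

Instances lie in the Euclidean unit ball $\mathbb B^d$. The letters $c,C,\gamma_0$ denote positive universal constants, which we do not optimize.

**Trees.** Let $T$ be a full binary tree whose leaves are the labels $[k]$, with $k\ge2$. Its *depth* $h$ is the largest number of internal nodes on a path from the root. If $v$ is an internal node above the leaf $y$, let $\chi_{y,v}$ be $1$ when $y$ is in the right subtree of $v$, and $-1$ otherwise.

Given vectors $w=(w_v)$ in $\mathbb B^d$, an example $(x,y)$ is *$\gamma$-separated* by $(T,w)$ if
$$\chi_{y,v}\langle w_v,x\rangle\ge\gamma\qquad\text{for every }v\text{ above }y.$$
A distribution is *$(T,\gamma)$-separable* if, for some $w$, it is supported on such examples. The examples in our lower bounds satisfy $|\langle w_v,x\rangle|\ge\gamma$ at every node of the tree.

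**Multiclass SVM.** For a map $\Phi$ from $\mathbb B^d$ to a Hilbert space and weights $W=(W_1,\dots,W_k)$, the predicted label maximizes $\langle W_i,\Phi(x)\rangle$. Define
$$\operatorname{mar}_W(x,y)=\min_{i\ne y}\langle W_y-W_i,\Phi(x)\rangle,\qquad \|W\|=\max_i\|W_i\|,\qquad \|W\|_F^2=\sum_i\|W_i\|^2.$$
*Linear MSVM* uses $\Phi(x)=(x,1)$. Given a sample and $\lambda>0$, it minimizes
$$\lambda\|W\|_F^2+\frac1m\sum_{a=1}^m\bigl(1-\operatorname{mar}_W(x_a,y_a)\bigr)_+.\tag{1}$$
By $\lambda=0$ we mean the hard-margin rule, which minimizes $\|W\|_F$ subject to all margins being at least $1$.

**TC and AP.** We train each binary classifier by homogeneous hard-margin SVM. In TC, a node uses the examples whose labels lie below it. In AP, each pair of labels uses the examples carrying those labels, and prediction is by vote.

**The cost of simulation.** A *feature map* is any map $\Phi$ from $\mathbb B^d$ into the unit ball of a Hilbert space. Define
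$$B_\Phi(T,\gamma)=\sup_w\ \inf\bigl\{\|W\|:\ \operatorname{mar}_W(x,y)\ge1\text{ for all }(x,y)\text{ that are }\gamma\text{-separated by }(T,w)\bigr\}.$$
The map $\Phi$ may depend on $T$, $\gamma$ and $d$, and we assume neither continuity nor computability. For upper bounds we use
$$\Phi_0(x)=\bigoplus_{r\ge0}2^{-(r+1)/2}x^{\otimes r},\qquad \langle\Phi_0(x),\Phi_0(x')\rangle=\frac1{2-\langle x,x'\rangle}.$$

## 3 Main Results

Section 3.1 compares the classification errors of the three learning algorithms. Section 3.2 determines the cost of simulation over all feature maps.

### 3.1 Sample complexity

We begin with the lower bound for MSVM.

**Theorem 3.1.** *Let $T$ have depth $h$, and let $d\ge h+2$. Let $b$ be an integer with $0\le b\le h/2$ and $32\gamma(b+1)\le1$. There is a $(T,\gamma)$-separable distribution with the following property. If*
$$C\le m\le\min\bigl\{(d-h)/C,\ (64\gamma)^{-2(h-b)}\bigr\},$$
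*then with probability at least $0.99$ over a sample of size $m$, simultaneously for all $\lambda\ge0$, linear MSVM has error at least $\dfrac{b+1}{40000\,h}$.*

Taking $b=0$ gives the exponent $2h$ at every depth. If $h\le1/(64\gamma)$, taking $b=\lfloor h/2\rfloor$ keeps the error above a universal constant up to $m=(64\gamma)^{-h}$, in sufficiently high dimension. Some restriction in terms of $d$ is necessary, since $\tilde O(dk)$ examples suffice for any fixed error.

The next theorem shows that the exponent $2h$ is right, and that TC and AP avoid it.

**Theorem 3.2.** *On every $(T,\gamma)$-separable distribution, the expected errors of TC, AP and hard-margin linear MSVM are at most, respectively,*
$$\frac{k-1}{\gamma^2(m+1)},\qquad\frac{\binom k2}{\gamma^2(m+1)},\qquad\frac{5k(1+2/\gamma)^{2h}}{m+1}.$$

As $k\le2^h$, the factor $k$ in the last bound is absorbed into $(O(1)/\gamma)^{2h}$.

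### 3.2 Approximation with bounded norm

Write $n=\gamma^{-1/2}$ and
$$L=\begin{cases}h\ln(en/h)&h\le n,\\ n\ln(eh/n)&h\ge n.\end{cases}$$
Thus $L=\Theta\bigl(\ln\binom{h+\lceil n\rceil}{h}\bigr)$. Our main theorem says that this quantity governs the best possible simulation, whatever the shape of the tree.

**Theorem 3.3.** *Let $\gamma\le\gamma_0$, let $T$ have depth $h\le1/\gamma$, and let $d\ge h+CL$. Then*
$$e^{cL}\ \le\ \inf_\Phi B_\Phi(T,\gamma)\ \le\ B_{\Phi_0}(T,\gamma)\ \le\ e^{CL}.$$

Up to depth $n$ we have a sharper estimate.

**Theorem 3.4.** *Suppose in addition that $h\le n$, and put $\Lambda=\gamma^{-h}L^{-2(h-1)}$. Then*
$$c^h\Lambda\ \le\ \inf_\Phi B_\Phi(T,\gamma)\ \le\ B_{\Phi_0}(T,\gamma)\ \le\ C^h\Lambda.$$

The dimension has to be at least of order $L/\ln(1/\gamma)$ for the lower bound of Theorem 3.3 to hold. Indeed, partition $\mathbb B^d$ into at most $(5/\gamma)^d$ cells of diameter at most $\gamma$. No cell contains $\gamma$-separated examples with different labels, so the cell indicators give $B_\Phi\le(5/\gamma)^{d/2}$.

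Well below these norms, MSVM can fail to improve noticeably on the hinge loss of $W=0$, which is $1$.

**Corollary 3.5.** *For every feature map $\Phi$ and every $0<B<B_\Phi(T,\gamma)$, there is a finitely supported $(T,\gamma)$-separable distribution on which every $W$ has expected hinge loss at least $1-\|W\|/B$, and expected softmax log-loss at least $\ln2-\|W\|/(2B)$.*

## 4 Proof Techniques

The proofs are in the appendix. We describe here where the growth comes from.

Follow a longest path in the tree, and let $t_j$ be the value of its $j$th linear test. Orient the tests so that label $j$ is correct when $t_j$ is the first positive value. As $t_j$ moves from $-\gamma$ to $\gamma$, score $j$ must overtake the maximum of the later scores. This must happen for all values of the later tests. Hence, near $t_j=0$, score $j$ approximates that maximum to within roughly $\gamma$ times the relevant slope.

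A maximum of scores has corners, and a single smooth score cannot follow them closely. So the slope must be large. The large slope then creates a larger corner at $t_j=0$, which score $j-1$ has to follow. For linear scores this gives a factor of order $1/\gamma$ per level. To obtain Theorem 3.1, we add noise coordinates that let MSVM fit the sample with norm $O(\sqrt m)$.

For a general feature map, averaging over rotations replaces the scores by polynomials whose degree is logarithmic in the norm. We measure the corners by the error of the best polynomial approximation *from below* to the maximum of the scores. This error is weighted, so that the points chosen by the induction stay inside the ball. Rescaling a cube to fit inside the ball would instead lose a factor $\sqrt h$ per level.

One lemma about two univariate polynomials then gives both regimes. At low degree, Markov's inequality yields a large gain at each level. At higher degree, propagation of smallness yields a gain slightly above $1$, which accumulates along a long path.

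## 5 Implications

The recommendation of Daniely et al. (2012) assumes $\tilde\Omega(dk)$ examples. Theorem 3.1 shows that this assumption cannot be replaced by a sample size polynomial in $k$ and $1/\gamma$. When a good hierarchy of labels is known and the dimension is high, training the tree can be exponentially more efficient than training MSVM. When the hierarchy is unknown, AP still learns from polynomially many examples.

Corollary 3.5 gives a similar comparison for probabilistic models. On a $(T,\gamma)$-separable distribution, hierarchical softmax with node weights $\gamma^{-1}\ln(h/\epsilon)\,w_v$ has log-loss at most $\epsilon$. A flat softmax over any fixed bounded features can need norm $e^{\Omega(L)}$ just to reach log-loss $1/2$.

Two limits of the results should be noted. First, the bound on classification error is for linear MSVM; for general kernels we bound the norm and the surrogate losses. Second, the upper bound of Theorem 3.3 holds at every depth, and the lower bound for depth $\lfloor1/\gamma\rfloor$ applies to all deeper trees. The estimate $e^{\Theta(L)}$ therefore extends to $h\le\operatorname{poly}(1/\gamma)$, but we do not determine the answer at larger depths.

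## A Proofs

### A.1 Notation and standard facts

For $t\in\mathbb R^h$, let $y(t)$ be the first index $j$ with $t_j>0$, or $h+1$ if there is none.

**The path construction.** Fix a path $v_1,\dots,v_{h+1}$ from the root of $T$, and vectors $u_1,\dots,u_h\in\mathbb B^d$. Put $w_{v_j}=\pm u_j$, with the sign chosen so that $\langle u_j,x\rangle<0$ sends $x$ to $v_{j+1}$. Give every other internal node the vector $u_j$, where $v_j$ is its last ancestor among $v_1,\dots,v_h$.

Suppose that $t_j=\langle u_j,x\rangle$ satisfies $|t_j|\ge\gamma$ for all $j$. Then $x$ has margin at least $\gamma$ at every node, and the leaf it reaches depends only on $y(t)$. The $h+1$ leaves that arise are distinct. We rename the labels so that this leaf is $y(t)$.

We use the following published facts.

**(F1)** If $p$ has degree at most $N$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le N^2$ on $[-1,1]$. Moreover, $|p(z)|\le(|z|+|z^2-1|^{1/2})^N$ for all complex $z$. These are the inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4).

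**(F2)** Let $d\ge3$. The mean of a spherical harmonic $\psi$ of degree $r$ over $\{x'\in S^{d-1}:\langle x,x'\rangle=a\}$ is $G_r(a)\psi(x)$. Here
$$G_r(a)=\mathbb E\bigl(a+\mathrm i\sqrt{1-a^2}\,\xi\bigr)^r,$$
where $\xi$ is a coordinate of a uniform point of $S^{d-2}$ (Atkinson and Han, 2012, Chapter 2).

**(F3)** A coordinate $\xi$ of a uniform point of $S^{q-1}$ satisfies $\Pr[|\xi|>1/8]\le2e^{-q/128}$ (Ball, 1997).

**(F4)** If $q\ge Cm$, then with probability at least $1-2e^{-cq}$, all singular values of a $q\times m$ matrix of independent uniform signs lie in $[\sqrt q/2,2\sqrt q]$ (Vershynin, 2012, Theorem 5.39).

### A.2 Upper bounds on the norm

Let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. Choose degrees $D_1,\dots,D_h\ge1$ and numbers $0<g_j\le\mathcal T_{D_j}(1+\gamma)-1$. Put
$$S_j=\prod_{l=j}^h(1+2/g_l),\qquad S_{h+1}=1,\qquad a_j=S_{j+1}/g_j.$$
Then $S_j=1+2\sum_{l\ge j}a_l$. Write $j(v)$ for the level of the node $v$, with the root at level $1$, and define the scores
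$$f_i(x)=-\sum_{v\text{ above }i}a_{j(v)}\Bigl[1+\mathcal T_{D_{j(v)}}\bigl(1-\chi_{i,v}\langle w_v,x\rangle\bigr)\Bigr].$$

**Lemma A.1.** *If $(x,y)$ is $\gamma$-separated by $(T,w)$, then $f_y(x)-f_i(x)\ge1$ for every $i\ne y$. Moreover, $f_i=\langle W_i,\Phi_0(\cdot)\rangle$ for some $W_i$ with $\|W_i\|\le2\sqrt2\sum_ja_j5^{D_j}$.*

*Proof.* All brackets are nonnegative, and those on the path to $y$ are at most $2$. Suppose the paths to $y$ and $i$ split at level $j$. The earlier terms cancel, and the bracket of $i$ at level $j$ is at least $2+g_j$. Therefore
$$f_y(x)-f_i(x)\ge a_jg_j-2\sum_{l>j}a_l=1.$$

For $\|u\|\le1$, the function $\sum_rp_r\langle u,x\rangle^r$ is represented over $\Phi_0$ with norm at most $\sqrt2\sum_r|p_r|2^{r/2}$. The polynomial $\mathcal T_D(1+s)$ has only negative roots, and hence nonnegative coefficients. A bracket of degree $D$ thus has norm at most $\sqrt2\,(1+\mathcal T_D(1+\sqrt2))\le2\sqrt2\cdot5^D$. ∎

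With $D_j=1$ and $g_j=\gamma$ the scores are affine, and this is essentially the construction of Daniely et al. (2012). Over the features $(x,1)$ it gives
$$\|W\|\le\sqrt5\sum_ja_j\le\tfrac{\sqrt5}{2}(1+2/\gamma)^h.\tag{2}$$

*Proof of the upper bound in Theorem 3.4.* Put $\ell=L/h=\ln(en/h)\ge1$, and note that $h\le L\le n$. Choose
$$D_j=1+\lfloor(j-1)\ell/2\rfloor,\qquad g_j=\gamma D_j^2.$$
This is allowed because $\mathcal T_D(1+\gamma)\ge1+\gamma D^2$. We have $(j-1)\ell/2\le D_j\le L$, so $g_j\le1$. Using $(h-1)!\ge(h/e)^{h-1}$,
$$S_1\le\prod_{j=1}^h\frac3{\gamma D_j^2}\le(3/\gamma)^h(2e/L)^{2(h-1)}\le(12e^2)^h\Lambda.$$

Each factor $1+2/g_l$ is at least $(n/L)^2$, so $S_j\le S_1(L/n)^{2(j-1)}$. Also $5^{D_j}\le5e^{(j-1)\ell}$, and $e^\ell(L/n)^2=\ell^2e^{2-\ell}\le4$. It follows that
$$2a_j5^{D_j}\le S_j5^{D_j}\le5\cdot4^{j-1}S_1.$$
Summing over $j$ in Lemma A.1 proves the bound. ∎

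*Proof of the upper bound in Theorem 3.3.* For $h\le n$, the bound follows from the previous one, because
$$\ln\Lambda\le2\ln n+2(h-1)\ln(n/h)=2\ln h+2h\ln(n/h)\le2L.\tag{3}$$
For $h\ge n$, take every degree equal to $D=\lceil n\ln(4h/n)\rceil$. For small $\gamma$,
$$\mathcal T_D(1+\gamma)\ge\tfrac12(1+\sqrt{2\gamma})^D\ge\tfrac12e^{D/n}\ge2h/n.$$
We may therefore take $g_j=h/n$. Then $S_1\le e^{2n}$ and $\|W\|\le\sqrt2\cdot5^De^{2n}\le e^{CL}$. ∎

### A.3 Sample complexity

We include the classical leave-one-out argument (Vapnik, 1998), in a form that covers all three algorithms.

**Lemma A.2.** *Suppose each example $a$ imposes finitely many constraints $\langle u,z\rangle\ge1$, with $z\in Z_a$ and $\|z\|\le R$. Let $u$ be the feasible vector of least norm, and let $u^a$ be the solution when example $a$ is removed. At most $R^2\|u\|^2$ examples $a$ have $\langle u^a,z\rangle\le0$ for some $z\in Z_a$.*

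*Proof.* By the optimality conditions, $u=\sum_{a,z}\alpha_{a,z}z$, with nonnegative coefficients supported on tight constraints. Hence $\sum_{a,z}\alpha_{a,z}=\|u\|^2$.

Fix $a$, and put $\alpha_a=\sum_z\alpha_{a,z}$ and $\Delta=u^a-u$. Optimality of $u^a$ gives $\langle u^a,\Delta\rangle\le0$. Tight constraints of other examples satisfy $\langle z,\Delta\rangle\ge0$. Thus
$$\|\Delta\|^2\le-\langle u,\Delta\rangle\le\alpha_aR\|\Delta\|.$$
If $\langle u^a,z\rangle\le0$ for some $z\in Z_a$, then $R\|\Delta\|\ge1$, and so $\alpha_a\ge R^{-2}$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.2 to $m+1$ exchangeable examples. Each binary problem of TC or AP has $R=1$ and a feasible vector of the form $\pm w_v/\gamma$. So the probability that a fresh example belongs to a given binary problem and is misclassified there is at most $\gamma^{-2}/(m+1)$. A multiclass error requires such a binary error, and a union bound gives the first two claims.

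For MSVM the constraint vectors have norm at most $2$. By (2), $\|W\|_F^2\le\frac54k(1+2/\gamma)^{2h}$, which gives the third claim. ∎

**The hard distribution.** Let $q=d-h-1$. Split $\mathbb R^d$ into the span of $e_0,\dots,e_h$ and $q$ noise coordinates. Let $\xi$ be uniform on $\{\pm1/(2\sqrt q)\}^q$ in the noise coordinates, and let $\sigma_1,\dots,\sigma_h$ be independent uniform signs. Put
$$x^*=\tfrac12e_0,\qquad x^j=x^*+4\gamma e_j,\qquad \nu_j=\xi+\sum_{l=j+1}^{\min\{h,\,j+b+1\}}\frac{\sigma_l}{2(l-j)}\,e_l.$$
Set $p=10^{-4}$. With probability $1-p$, draw the *common* example $(x^*+\xi,h+1)$. Otherwise choose $j\in[h]$ uniformly and draw the *rare* example $(x^j+\nu_j,j)$.

Every instance has squared norm at most $\frac14+16\gamma^2+\frac{\pi^2}{24}+\frac14<1$. Apply the path construction with $u_l=\frac12e_l-2\gamma e_0$. On the support, $\langle u_l,x\rangle=\frac12\langle e_l,x\rangle-\gamma$. This equals $-\gamma$ at a zero coordinate and $\gamma$ at a coordinate equal to $4\gamma$. At a randomly signed coordinate its absolute value is at least $7\gamma$. The distribution is therefore $(T,\gamma)$-separable.

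For linear weights $W$, write $\mu=\operatorname{mar}_W(x^*,h+1)$. Call $j\in[h]$ *good* if the error of $W$, conditioned on the label being $j$, is less than $1/4$.

**Lemma A.3.** *If $\mu>0$ and at least $r=h-b$ labels are good, then $\|W_i-W_{h+1}\|\ge8\mu(64\gamma)^{-r}$ for some $i$.*

*Proof.* Fix a set $K$ of $r$ good labels. Let $f_i(x)=\langle W_i-W_{h+1},(x,1)\rangle$, and let $g_{il}$ be the slope of $f_i$ along $e_l$. For $j\in K$ define
$$A_j=\max\{|g_{ij}|:\ i\in K,\ i\ge j\}.$$

Let $j\in K$. Since $\nu_j$ is symmetric, with probability greater than $1/2$ both points $x^j\pm\nu_j$ are classified as $j$. On this event,
$$f_j(x^j\pm\nu_j)\ge\max\{0,\ f_i(x^j\pm\nu_j)\}\qquad\text{for all }i.\tag{4}$$
Averaging over the two signs, and using $f_j(x^*)\le-\mu$, gives
$$0\le f_j(x^j)\le-\mu+4\gamma g_{jj}.\tag{5}$$
In particular $A_j\ge\mu/(4\gamma)$.

Let $j<l$ be consecutive elements of $K$, and put $\tau=1/(2(l-j))$. As $l-j\le b+1$, we have $\tau\ge16\gamma$. We prove by downward induction that
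$$A_j\ge\frac{\tau}{16\gamma}A_l\ge A_l.\tag{6}$$

Choose $i\in K$ with $i\ge l$ and $|g_{il}|=A_l$. By induction, $A_i\le A_l$. Conditioning on everything except $\sigma_l$ shows that, with probability at least $1/2$,
$$|f_i(x^j+\nu_j)-f_i(x^j)|\ge\tau A_l.$$
Some outcome satisfies both this inequality and (4). Apply (4) with the lower bound $f_i$ at the point where $f_i$ is larger, and with the lower bound $0$ at the other point. This gives
$$2f_j(x^j)\ge f_i(x^j)+\tau A_l.$$
By (5), the left side is at most $8\gamma A_j$. By (5) applied to $i$,
$$f_i(x^j)=f_i(x^i)+4\gamma(g_{ij}-g_{ii})\ge-4\gamma(A_j+A_l).$$
Hence $12\gamma A_j\ge(\tau-4\gamma)A_l\ge\frac34\tau A_l$, proving (6).

Since $l-j\le2^{l-j-1}$, the product of the gaps in $K$ is at most $2^b\le2^r$. Iterating (6),
$$A_{\min K}\ge\frac\mu{4\gamma}(32\gamma)^{-(r-1)}2^{-r}=8\mu(64\gamma)^{-r}.\qquad∎$$

If $W$ has unit margin on all $\gamma$-separated examples, then $\mu\ge1$ and every label is good. The case $b=0$ then gives $\|W\|\ge4(64\gamma)^{-h}$. Together with (2), this is the norm estimate in Table 1.

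**Lemma A.4.** *If $C\le m\le q/C$, then with probability at least $0.99$, for every $\lambda\ge0$ the output of linear MSVM satisfies $\mu>0$ and $\|W\|_F\le2\sqrt m\,\mu$.*

*Proof.* By Chernoff's bound and (F4), with probability at least $0.99$ there are at most $2pm$ rare examples, and the matrix with columns $\xi_1,\dots,\xi_m$ has its singular values in $[1/4,1]$. Fix such a sample.

Let $W^0$ give label $h+1$ the constant score $1$, and every other label the score $0$. For $0\le\theta\le1$, the objective (1) at $\theta W^0$ is at most
$$\lambda\theta^2+1-\theta+4p\theta.\tag{7}$$

For each $i\le h$, add to $W^0_i$ the shortest vector $z_i$ in the noise coordinates that satisfies $\langle z_i,\xi_a\rangle=2\cdot\mathbf 1[y_a=i]$ for all $a$. The resulting weights have margin at least $1$ on the sample. Their squared Frobenius norm is at most $1+16\cdot4\cdot2pm$. So, for every $\lambda\ge0$, the output satisfies
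$$\|W\|_F\le\sqrt{1+128pm}\le0.15\sqrt m.\tag{8}$$

Let $\mu'$ be the mean margin of $W$ on the common examples. There are at least $m/2$ of them, so their mean noise vector has norm at most $\sqrt{2/m}$. The margin is concave and $\sqrt2\|W\|_F$-Lipschitz in $x$. Therefore
$$\mu\ge\mu'-2\|W\|_F/\sqrt m.\tag{9}$$

*Case $\lambda\le1/2$.* The mean hinge loss is at most $1/2+4p$. This follows from (7) with $\theta=1$, and is immediate when $\lambda=0$. The mean loss on the common examples is thus at most $(1/2+4p)/(1-2p)\le0.6$, so $\mu'\ge0.4$. By (8) and (9), $\mu\ge0.1$, and the claim follows from (8).

*Case $\lambda>1/2$.* Take $\theta=1/(2\lambda)$ in (7). The hinge loss is at least one minus the margin, so the mean margin over the whole sample is at least
$$\frac{\|W\|_F^2}{2\theta}+\frac{\theta(1-8p)}2\ \ge\ \sqrt{1-8p}\,\|W\|_F.$$
The left side is positive, so $W\ne0$. Each margin is at most $2\|W\|_F$, so the rare examples contribute at most $4p\|W\|_F$ to this mean. Hence $\mu'\ge0.9\|W\|_F$, and (9) gives $\mu\ge\|W\|_F/2>0$. ∎

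*Proof of Theorem 3.1.* Work on the event of Lemma A.4. If $h-b$ labels were good, Lemma A.3 would give
$$8\mu(64\gamma)^{-(h-b)}\le\sqrt2\,\|W\|_F<3\sqrt m\,\mu,$$
contradicting the upper bound on $m$. So at least $b+1$ labels in $[h]$ are not good. Each contributes at least $p/(4h)$ to the error. ∎

### A.4 From feature maps to polynomials

From here on, $\delta=8\gamma$ and $h\le1/\gamma$. We take $\gamma_0$ small enough that $\delta\le10^{-4}$ and $4\delta^2h\le1$.

**Lemma A.5.** *Suppose that $B_\Phi(T,\gamma)<B$. Let $D$ be a positive integer with $2^D\ge32B^2$ and $d\ge h+128(D+2)$. Then there are polynomials $P_1,\dots,P_{h+1}$ on $\mathbb R^h$, of total degree at most $D$, such that:*

1. *$|P_i(t)|\le B$ whenever $\|t\|\le2$.*
2. *$P_{y(t)}(t)-P_i(t)\ge1/2$ whenever $\|t\|\le2$, $\min_j|t_j|\ge\delta$ and $i\ne y(t)$.*
3. *$|\partial_1P_i(t)|\le70B$ whenever $|t_1|\le1$ and $\sum_{j\ge2}t_j^2\le3$.*

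*Proof.* Let $\pi$ be a Borel map from $S^{d-1}$ to a finite subset of it, moving each point by at most $\gamma/2$. For an orthonormal frame $U=(u_1,\dots,u_h)$, apply the path construction to $\pi(u_1),\dots,\pi(u_h)$. For each of the finitely many resulting trees, fix weights of norm at most $B$ that have unit margin on all $\gamma$-separated examples. Denote these by $W(U)$, and put $\phi=\Phi\circ\pi$. Both $W$ and $\phi$ are measurable and take finitely many values.

Choose $U$ uniformly, and then choose $z$ uniformly from the unit sphere of $U^\perp$. For $\|t\|\le1/2$, put
$$x_t=\sum_jt_ju_j+\sqrt{1-\|t\|^2}\,z,\qquad Q_i(t)=\mathbb E\langle W_i(U),\phi(x_t)\rangle.$$
The point $x_t$ is uniform on the sphere, and $|\langle\pi(u_j),\pi(x_t)\rangle-t_j|\le\gamma$. Consequently,
$$Q_{y(t)}(t)-Q_i(t)\ge1\qquad\text{if }\min_j|t_j|\ge2\gamma\text{ and }i\ne y(t).\tag{10}$$

Expand $\phi=\sum_r\phi_r$ in vector-valued spherical harmonics, so that $\sum_r\|\phi_r\|_2^2\le1$. Let
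$$Q_{i,r}(t)=\mathbb E\langle W_i(U),\phi_r(x_t)\rangle.$$
The function $\phi_r$ is a polynomial of degree $r$, and the symmetry $z\mapsto-z$ removes all odd powers of $\sqrt{1-\|t\|^2}$. Thus $Q_{i,r}$ is a polynomial of degree at most $r$.

To bound it, define $x_t'$ using the same $U$ and a conditionally independent copy $z'$ of $z$. The law of $(x_t,x_t')$ is invariant under orthogonal maps, and
$$a:=\langle x_t,x_t'\rangle=\|t\|^2+(1-\|t\|^2)\langle z,z'\rangle.$$
By (F2), every square-integrable $\psi=\sum_r\psi_r$ satisfies
$$\mathbb E\bigl\|\mathbb E[\psi(x_t)\mid U]\bigr\|^2=\mathbb E\langle\psi(x_t),\psi(x_t')\rangle=\sum_r\|\psi_r\|_2^2\ \mathbb E\,G_r(a).\tag{11}$$

The number $a+\mathrm i\sqrt{1-a^2}\,\xi$ in (F2) always has modulus at most $1$. Its modulus is at most $1/2$ when $|\langle z,z'\rangle|\le1/8$ and $|\xi|\le1/8$. By (F3),
$$|\mathbb E\,G_r(a)|\le2^{-r}+4e^{-(d-h)/128}\le2^{1-\min\{r,D\}}.$$
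Apply (11) and Cauchy–Schwarz, first to $\phi_r$ and then to $\phi-\sum_{r\le D}\phi_r$. For $\|t\|\le1/2$ this gives
$$|Q_{i,r}(t)|\le2^{(1-r)/2}B\quad(r\le D),\qquad \Bigl|Q_i(t)-\sum_{r\le D}Q_{i,r}(t)\Bigr|\le2^{(1-D)/2}B\le\frac14.\tag{12}$$

Define $P_i(t)=\sum_{r\le D}Q_{i,r}(t/4)$. Property 1 follows from Cauchy–Schwarz, since $\|\sum_{r\le D}\phi_r\|_2\le1$. Property 2 follows from (10) and (12). For property 3, apply Markov's inequality to each summand as a function of $t_1\in[-1,1]$, and use $\sum_rr^22^{(1-r)/2}<70$. ∎

### A.5 Two polynomials in one variable

Let $I=[-2\delta,-\delta]$, and write $\bar f$ for the mean of $f$ over $I$.

**Lemma A.6.** *Let $\alpha,\beta$ be real polynomials of degree at most $N$ such that*
$$0\le\alpha\le1\text{ on }[-1,-\delta],\qquad 0\le\beta\le1\text{ on }[\delta,1],\qquad\alpha\le\beta\text{ on }[\delta,1].$$
*Put $M=e^{200N\sqrt\delta}$. Then $\bar\alpha-\eta\bar\beta\le\kappa$ for each of the following choices:*

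*(a) $\eta=1$ and $\kappa=24MN^2\delta$;*

*(b) $\eta=(800M)^{-4}$ and $\kappa=1-\eta/2$.*

*Proof.* Map $[\delta,1]$ affinely onto $[-1,1]$. The disc $|z|\le2000\delta$ is mapped to within distance $\epsilon_0=4096\delta\le1$ of an endpoint. By (F1), a polynomial of degree at most $N$ that is bounded by $1$ on $[\delta,1]$ is bounded on this disc by
$$\Bigl(1+\epsilon_0+\sqrt{\epsilon_0(2+\epsilon_0)}\Bigr)^N\le(1+3\sqrt{\epsilon_0})^N\le M.$$
The same holds for $[-1,-\delta]$. In particular, $|\alpha|,|\beta|\le M$ on the disc.

(a) By Markov's inequality, $|\alpha'|$ and $|\beta'|$ are at most $4N^2$ on their respective intervals. They are therefore at most $4N^2M$ on the disc. Since $(\alpha-\beta)(\delta)\le0$, we obtain $\alpha-\beta\le3\delta\cdot8N^2M$ on $I$.

(b) We first prove a propagation estimate. Let $f$ be a polynomial with $|f|\le2M$ on the disc. Suppose the mean of $|f|$ over $I'$ is at most $\epsilon\in(0,2M]$, where $I'$ is $I$ or $-I$. We claim that
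$$\max_{[-2\delta,2\delta]}|f|\le32\sqrt{2M\epsilon}.\tag{13}$$

For $q\ge1$, let $f_q$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$. Cauchy's estimates give $|f-f_q|\le4M\cdot1000^{-q}$ on $[-2\delta,2\delta]$.

Now map $I'$ affinely onto $[-1,1]$, which sends $[-2\delta,2\delta]$ into $[-7,7]$. The Legendre polynomial of degree $r$ is bounded by $1$ on $[-1,1]$ and by $14^r$ on $[-7,7]$. Expanding $f_q$ in these polynomials shows that $\max_{[-2\delta,2\delta]}|f_q|$ is at most the mean of $|f_q|$ over $I'$, multiplied by $\sum_{r<q}(2r+1)14^r\le28^q$. Hence
$$\max_{[-2\delta,2\delta]}|f|\le28^q\bigl(\epsilon+4M\,1000^{-q}\bigr)+4M\,1000^{-q}\le28^q\epsilon+8M\,28^{-q}.$$
Choosing $q$ with $28^{q-1}\le\sqrt{2M/\epsilon}<28^q$ proves (13).

If $\bar\alpha\le1-2\eta M$, then $\bar\alpha-\eta\bar\beta\le1-\eta M$, and we are done. Otherwise, apply (13) to $1-\alpha$, which is nonnegative on $I$. It gives $|1-\alpha|\le64M\sqrt\eta$ on $-I$.

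On $-I$ we have $\alpha\le\beta\le1$, so also $|1-\beta|\le64M\sqrt\eta$ there. A second application of (13) gives $|1-\beta|\le400M\eta^{1/4}=1/2$ on $I$. Thus $\bar\beta\ge1/2$. Together with $\bar\alpha\le1$, this proves (b). ∎

### A.6 The gain at one level

Fix polynomials as in Lemma A.5. For $1\le j\le h+1$, let
$$\Omega_j=\Bigl\{t=(t_j,\dots,t_h):\ \delta\le|t_l|\le1\text{ for all }l,\quad\|t\|^2\le2+4\delta^2(h-j+1)\Bigr\}.$$
The set $\Omega_{h+1}$ consists of the empty tuple. These sets are compact and nonempty, and $I\times\Omega_{j+1}\subseteq\Omega_j$. All their points satisfy $\|t\|^2\le3$. On $\Omega_j$ we continue to write $y(t)$ for the index of the first positive coordinate, or $h+1$ if there is none.

Let $P_i^j(t_j,\dots,t_h)$ be the mean of $P_i$ over $(t_1,\dots,t_{j-1})\in I^{j-1}$. Put $F_j(t)=P^j_{y(t)}(t)$. Averaging properties 1 and 2 gives
$$\tfrac12\le F_j(t)-P_i^j(t)\le2B\qquad\text{for }t\in\Omega_j,\ i\ne y(t).\tag{14}$$
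So $F_j=\max_iP_i^j$ on $\Omega_j$.

Call a polynomial $R$ of degree at most $D$ *admissible at level $j$* if $0\le F_j-R\le2B$ on $\Omega_j$. The admissible polynomials form a convex set that contains every $P_i^j$. Define
$$\omega(t)=\prod_l(1-t_l^2)^D,\qquad E_j=\inf_{R\text{ admissible}}\ \max_{t\in\Omega_j}\ \omega(t)\bigl(F_j(t)-R(t)\bigr)\qquad(j\le h).$$
Clearly $E_j\le2B$.

**Lemma A.7.** *Let $(\eta,\kappa)$ be either pair from Lemma A.6, with $N=3D$. Assume that $4D\delta^2<1$, and set $E_{h+1}=\eta/2$. For $1\le j\le h$, if $E_{j+1}\ge2Be^{-D}$, then*
$$E_j\ge\frac{1-4D\delta^2}{\kappa}\,E_{j+1}.$$

*Proof.* Let $R$ be admissible at level $j$, and let $E'>\max_{\Omega_j}\omega\cdot(F_j-R)$. Write $\bar R(t)$ for the mean of $R(s,t)$ over $s\in I$.

For $t\in\Omega_{j+1}$ and $s\in I$ we have $y(s,t)=y(t)$, so the mean of $F_j(s,t)$ over $I$ is $F_{j+1}(t)$. Therefore $\bar R$ is admissible at level $j+1$, and so is
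$$R'=(1-\eta)\bar R+\eta P_j^{j+1}.$$
Hence some $t\in\Omega_{j+1}$ satisfies
$$\omega(t)\bigl(F_{j+1}(t)-R'(t)\bigr)\ge E_{j+1}.\tag{15}$$
For $j<h$ this follows from the definition of $E_{j+1}$. For $j=h$ it follows from (14).

Since $F_{j+1}-R'\le2B$, we get $e^{-D\|t\|^2}\ge\omega(t)\ge e^{-D}$. Thus $\|t\|\le1$, and so $(s,t)\in\Omega_j$ whenever $\delta\le|s|\le1$.

With this $t$ fixed, define
$$\alpha(s)=\frac{\omega(s,t)}{E'}\bigl(P^j_{y(t)}-R\bigr)(s,t),\qquad\beta(s)=\frac{\omega(s,t)}{E'}\bigl(P^j_j-R\bigr)(s,t).$$
These are polynomials in $s$ of degree at most $3D$. For $s\in[-1,-\delta]$, the function $F_j(s,t)$ equals $P^j_{y(t)}(s,t)$, so $0\le\alpha\le1$. For $s\in[\delta,1]$ it equals $P_j^j(s,t)$, so $0\le\beta\le1$ and $\alpha\le\beta$. Lemma A.6 therefore applies.

For $s\in I$,
$$\alpha(s)-\eta\beta(s)=\frac{(1-s^2)^D\,\omega(t)}{E'}\Bigl[(1-\eta)(F_j-R)+\eta\,(F_j-P_j^j)\Bigr](s,t).$$
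The bracket is nonnegative, and its mean over $I$ is $F_{j+1}(t)-R'(t)$. Also $(1-s^2)^D\ge1-4D\delta^2$ on $I$. By (15),
$$\kappa\ge\bar\alpha-\eta\bar\beta\ge(1-4D\delta^2)E_{j+1}/E'.$$
Taking the infimum over $E'$ and $R$ completes the proof. ∎

### A.7 Lower bounds for all feature maps

*Proof of the lower bound in Theorem 3.4.* We may assume that $B_\Phi(T,\gamma)<\Lambda$. Take any $B$ with $B_\Phi(T,\gamma)<B\le\Lambda$, and let $D=\lceil12L\rceil$. By (3), $B\le e^{2L}$. Hence $2^D\ge32B^2$ and $2Be^{-D}\le1/2$. As $d\ge h+CL$, Lemma A.5 applies.

We first treat the root. For $t\in\Omega_2$, the function $s\mapsto(P_{y(t)}-P_1)(s,t)$ is negative at $s=\delta$. By property 3, it is at most $3\delta\cdot140B$ on $I$. Averaging and using (14), we find that $\frac12\le F_2-P_1^2\le420\delta B$ on $\Omega_2$. Since $P_1^2$ is admissible,
$$420\,\delta B\ge\max\{E_2,\ 1/2\}.\tag{16}$$

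Now use choice (a) in Lemma A.7, so that $E_{h+1}=1/2$. Since $D\le13L\le13n$, the number $M$ is bounded by a universal constant, and $4D\delta^2\le1/2$ for small $\gamma$. Hence
$$\frac{1-4D\delta^2}{\kappa}\ge G:=\frac{c_1}{\gamma L^2}$$
for a universal $c_1>0$.

If $G\ge1$, the hypothesis of Lemma A.7 is preserved at each step, and $E_2\ge\frac12G^{h-1}$. If $G<1$, then $\frac12\ge\frac12G^{h-1}$. In either case, (16) gives
$$B\ge\frac{G^{h-1}}{840\,\delta}\ge c^h\Lambda.$$
Let $B$ decrease to $B_\Phi(T,\gamma)$. ∎

*Proof of the lower bound in Theorem 3.3.* Put $\rho=n/h$. For $\rho\ge1$ we have $\Lambda\ge(n/L)^{2h}$, so Theorem 3.4 gives
$$B_\Phi(T,\gamma)\ge\bigl(c\rho^2/\ln^2(e\rho)\bigr)^h.$$
There is a universal $\rho_0\ge1$ such that this is at least $(e\rho)^h=e^L$ whenever $\rho\ge\rho_0$.

It remains to treat $n/\rho_0\le h\le n^2$. In this range, $L'=n\ln(2+h/n)$ is within a universal factor of $L$. Let $D=\lfloor10^{-5}L'\rfloor$. If $B_\Phi(T,\gamma)\ge e^{D/4}$, we are done. Otherwise, take any $B$ with $B_\Phi(T,\gamma)<B\le e^{D/4}$.

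Use choice (b) in Lemma A.7. Since $M=e^{600\sqrt8\,D/n}\le e^{1700D/n}$,
$$\eta\ge800^{-4}(2+h/n)^{-1/2}.\tag{17}$$
In particular $\eta=\Omega(n^{-1/2})$. Also $D=\Omega(n)$ and $D\delta^2=O(n^{-3}\ln n)$. For small enough $\gamma_0$, it follows that
$$2^D\ge32B^2,\qquad2Be^{-D}\le\eta/2,\qquad4D\delta^2\le\eta/8.$$

The first inequality allows us to apply Lemma A.5. The second starts the induction in Lemma A.7. By the third, each step gains a factor of at least
$$\frac{1-\eta/8}{1-\eta/2}\ge e^{\eta/4}>1,$$
so the induction runs through all $h$ levels. We conclude that
$$2B\ge E_1\ge\frac\eta2\,e^{h\eta/4}.$$

The ratio of $u/\sqrt{2+u}$ to $\ln(2+u)$ is bounded below by a positive constant for $u\ge1/\rho_0$. Taking $u=h/n$ in (17) therefore gives $h\eta=\Omega(L')$. On the other hand, $\ln(1/\eta)=O(\ln n)$, while $L'\ge n\ln2$. Hence $\ln B\ge cL$ for small enough $\gamma_0$. Let $B$ decrease to $B_\Phi(T,\gamma)$. ∎

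*Proof of Corollary 3.5.* Since $B<B_\Phi(T,\gamma)$, there is a $w$ for which no $W$ with $\|W\|\le B$ has unit margin on all $\gamma$-separated examples. The set $\{\|W\|\le B\}$ is weakly compact, and each margin constraint is weakly closed. So some finite set of these examples is already infeasible.

Restrict $W$ to the span of their features. The margin is concave in $W$, so the minimax theorem gives a distribution on this finite set under which $\mathbb E\operatorname{mar}_W<1$ for every $\|W\|\le B$. By homogeneity, $\mathbb E\operatorname{mar}_W\le\|W\|/B$ for all $W$.

The hinge loss is at least $1-\operatorname{mar}_W$. The softmax log-loss is at least $\ln(1+e^{-\operatorname{mar}_W})\ge\ln2-\operatorname{mar}_W/2$. Taking expectations proves both claims. ∎
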